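# The Price of Label Decomposition in Discrete MRFs with Selfish Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how much is lost when a Markov random field (MRF) with selfish potentials is split into one binary subproblem per label and the subproblems are solved exactly. For Potts energies with $P$ labels, arbitrary unary terms and arbitrary signs, we prove that the resulting lower bound overstates the advantage of the optimum over a random labeling by a factor of at most $P-1$. Closed-form Lagrange multipliers achieve this factor, and it is optimal for every $P$, already for unweighted Max-$P$-Cut. For label-dependent potentials no such factor exists. Nevertheless, for $P\ge3$ the duality gap is at most an absolute constant times the range of the energy, whatever the graph and the number of labels. The standard linear and semidefinite relaxations have no such guarantee. For selfish potentials of order $d$ the best constant grows as $\Theta(\min\{P,d^2\})$.

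## 1 Introduction

Many methods for MAP-inference bound an energy from below by splitting it into simpler parts. Usually it is the graph that is split. Graph preserving label decomposition (GPLD), introduced by Vetrov and Osokin [17], splits the set of labels instead.

Consider a graph $(\mathcal V,\mathcal E)$ with $n$ nodes and labelings $t:\mathcal V\to\{1,\dots,P\}$. A pairwise potential is *selfish* if it vanishes when the two labels differ. An energy with such potentials has the form

$$E(t)=\sum_{p=1}^P F_p\big(t^{-1}(p)\big),\qquad F_p(S)=\sum_{j\in S}\theta_{jp}+\sum_{(i,j)\in\mathcal E:\ i,j\in S}C_{ij,p}. \tag{1}$$

It is a *Potts* energy if $C_{ij,p}=C_{ij}$ for all $p$. The coefficients may have any signs. For multipliers $\Lambda=(\lambda_j)$ write $\lambda(S)=\sum_{j\in S}\lambda_j$. Relaxing the condition that each node has exactly one label gives

$$\Phi(\Lambda)=\sum_{p=1}^P\min_{S\subseteq\mathcal V}\big(F_p(S)+\lambda(S)\big)-\lambda(\mathcal V),\qquad D=\max_\Lambda\Phi(\Lambda)\le E_{\min}. \tag{2}$$

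The binary subproblems in (2) are NP-hard in general. In [17] they are relaxed and solved by QPBO, and tighter binary solvers are proposed as future work. No such solver can raise the bound above $D$. This leads to our question: *how large can the gap $E_{\min}-D$, caused by the splitting of labels alone, be?*

The earlier answers we know restrict the signs or assume monotonicity. For attractive potentials $D$ equals the standard LP bound [15], which is within a factor of 2 of the optimum for uniform metric labeling [14]. If labels are read as bidders and nodes as items, (2) is dual to the configuration LP of a combinatorial auction. That LP is exact on trees when the coefficients on each edge share a sign [4]. Its integrality gap is at most $d$ for valuations of degree $d$ with non-negative coefficients [1], and at most 3 for monotone quadratic valuations [7].

With mixed signs the ratio of $D$ to $E_{\min}$ is not informative, so we use two standard shift-invariant scales. One is the advantage $\bar E-E_{\min}$ over a uniformly random labeling, whose mean energy is $\bar E$ [8]. The other is the range $R=E_{\max}-E_{\min}$. For Potts energies we prove

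$$\bar E-D\le(P-1)(\bar E-E_{\min})$$

and show that $P-1$ cannot be lowered. For all energies (1) with $P\ge3$ we prove

$$E_{\min}-D\le120\,R .$$

Section 2 treats Potts energies. Section 3 treats general selfish potentials, including those of high order. In section 4 we compare $D$ with other relaxations.

## 2 Label decomposition of Potts energies

### 2.1 Fractional labelings

A *fractional labeling* is a tuple of random sets $S_1,\dots,S_P\subseteq\mathcal V$ with $\sum_p\Pr[j\in S_p]=1$ for every node $j$. Ordinary labelings are a special case. By linear programming duality,

$$D=\min\sum_{p=1}^P\mathbb E\,F_p(S_p), \tag{3}$$

where the minimum is over fractional labelings. This holds for arbitrary set functions $F_p$.

### 2.2 Closed-form multipliers

For a Potts energy put $\Theta_j=\sum_q\theta_{jq}$ and

$$\lambda^0_j=-\frac1P\Big(\Theta_j+\sum_{i:\,(i,j)\in\mathcal E}C_{ij}\Big).$$

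**Theorem 1** *Let $E$ be a Potts energy with $P\ge2$. From minimizers of the $P$ subproblems at $\Lambda^0$ one can compute in polynomial time a labeling $t$ such that*

$$\bar E-D\ \le\ \bar E-\Phi(\Lambda^0)\ \le\ (P-1)\big(\bar E-E(t)\big).$$

*Proof.* Fix a label $p$ and a set $S$ with indicator vector $y$. Give label $p$ to $S$, and give each remaining node an independent uniform label different from $p$. Then

$$\Pr[t_i=t_j]=\frac{Py_iy_j+1-y_i-y_j}{P-1},\qquad \mathbb E\,\theta_{jt_j}=\frac{(P\theta_{jp}-\Theta_j)y_j+\Theta_j-\theta_{jp}}{P-1}.$$

Let $C=\sum_{(i,j)\in\mathcal E}C_{ij}$ and $\Theta=\sum_j\Theta_j$. Summation gives

$$(P-1)\,\mathbb E\,E(t)=P\big(F_p(S)+\lambda^0(S)\big)+C+\Theta-\sum_j\theta_{jp}.$$

Now choose $p$ uniformly and let $S$ minimize the $p$-th subproblem. Since $\lambda^0(\mathcal V)=-(\Theta+2C)/P$ and $\bar E=(\Theta+C)/P$, we obtain

$$(P-1)\,\mathbb E\,E(t)=\Phi(\Lambda^0)+(P-2)\bar E .$$

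So the second inequality of the theorem is an equality in expectation. The method of conditional expectations finds a labeling that is at least as good. The first inequality follows from (2). ∎

### 2.3 Optimality of the factor

Theorem 1 uses one binary call per label and no dual ascent. In the worst case, optimal multipliers and optimal rounding together do no better.

**Theorem 2** *For every $P\ge2$ and $0<\gamma<P-1$ there is a graph on which the Potts energy with $\theta=0$ and all $C_{ij}=1$ satisfies $\bar E-D>\gamma(\bar E-E_{\min})$.*

We will reward linear functions and penalize all others, as in gap constructions based on dictatorship tests [13]. The main step is to bound the size of $P$ linear functions that form a probability vector at every point.

Let $N=kP$ and let $\mathcal A$ be the family of $k$-element subsets of $\{1,\dots,N\}$. For functions on $\mathcal A$ let $\langle g,g'\rangle$ be the average of $gg'$. Put

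$$x_\omega(A)=[\omega\in A]-\frac1P,\qquad \mathcal L=\operatorname{span}\{x_1,\dots,x_N\},\qquad s=\frac{P-1}{P^2}.$$

Each $x_\omega$ has mean zero, $\|x_\omega\|^2=s$, and $\langle x_\omega,x_{\omega'}\rangle=-s/(N-1)$ for $\omega\ne\omega'$. Hence, for numbers $a_\omega$ with mean $\bar a$,

$$\Big\|\sum_\omega a_\omega x_\omega\Big\|^2=\frac{sN}{N-1}\sum_\omega(a_\omega-\bar a)^2. \tag{4}$$

Let $\mathcal K$ be the compact set of tuples $(g_1,\dots,g_P)$ of functions on $\mathcal A$ with $g_p\ge-1/P$ and $\sum_pg_p=0$.

**Lemma 1** *If $(g_1,\dots,g_P)\in\mathcal K$ and all $g_p\in\mathcal L$, then*

$$\sum_p\|g_p\|^2\le\beta_N:=\frac{sN}{N-1}\left(\sqrt{\frac P{P-1}}+\frac P{\sqrt N}\right)^2 .$$

*Proof.* Write $g_p=\sum_\omega v_{\omega p}x_\omega$. By (4), adding a constant to a column of the matrix $v$ does not change $g_p$. We may therefore assume that the $k$-th smallest entry of each column is zero. Evaluate $g_p\ge-1/P$ at the set of positions of the $k$ smallest entries of column $p$. With $v^+$ and $v^-$ denoting positive and negative parts, this gives

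$$\sum_\omega v^+_{\omega p}+(P-1)\sum_\omega v^-_{\omega p}\le1. \tag{5}$$

Since $\sum_pg_p=0$, identity (4) shows that all rows of $v$ have the same sum $\eta$. By (5), $N|\eta|\le P$. In each row move entries towards zero, by a total amount $|\eta|$, so that the row sum becomes zero. The new matrix $w$ still satisfies (5), and in the Frobenius norm $\|v-w\|_F\le\sqrt N|\eta|\le P/\sqrt N$.

The positive and negative parts of $w$ have the same total mass $\mu$. Summing (5) over $p$ gives $\mu\le1$. Also by (5), all entries of $w$ lie in $[-1/(P-1),1]$. Thus

$$\|w\|_F^2\le\mu+\frac{\mu}{P-1}\le\frac P{P-1}.$$

Finally, (4) gives $\sum_p\|g_p\|^2\le\frac{sN}{N-1}\|v\|_F^2$, and the triangle inequality completes the proof. ∎

*Proof of Theorem 2.* As $N\to\infty$ we have $Ps/\beta_N\to P-1$. Fix $N$ and $\beta>\beta_N$ with $\gamma\beta<Ps$. For some $M>0$,

$$\sum_p\big(\|g_p\|^2-M\operatorname{dist}(g_p,\mathcal L)^2\big)\le\beta\quad\text{on }\mathcal K .$$

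Otherwise a limit point of violating tuples, as $M\to\infty$, would contradict Lemma 1. Define a quadratic form with symmetric matrix $K$ by

$$Q(g)=-\|g\|^2+M\operatorname{dist}(g,\mathcal L)^2+M'\langle g,1\rangle^2=\sum_{A,B\in\mathcal A}K_{AB}\,g(A)g(B),$$

where $M'>0$ is so large that all $K_{AB}$ are positive. Then $Q(x_\omega)=-s$, and $\sum_pQ(g_p)\ge-\beta$ on $\mathcal K$.

Take $m$ nodes of each type $A\in\mathcal A$, and let $A_j$ be the type of node $j$. Join every pair of nodes with weight $C_{ij}=2K_{A_iA_j}/m^2$, and set $\theta=0$. For a node set $S$, let $g_S(A)+1/P$ be the fraction of nodes of type $A$ that lie in $S$. All labels have the same function

$$F(S)=Q(g_S+1/P)-m^{-2}\sum_{j\in S}K_{A_jA_j}.$$

This differs from $Q(g_S)$ by an affine function of the indicator vector of $S$. So there is a constant $c$ such that every fractional labeling satisfies

$$\sum_p\mathbb E\,F(S_p)=c+\sum_p\mathbb E\,Q(g_{S_p}).$$

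We apply this identity three times.

* An ordinary labeling gives a tuple in $\mathcal K$. Hence $E_{\min}\ge c-\beta$.
* Let each $S_p$ be $\{j:\omega\in A_j\}$ for a uniform $\omega$. Every node lies in it with probability $1/P$, and $g_{S_p}=x_\omega$. Hence $D\le c-Ps$.
* Under a uniformly random labeling, for fixed $p$ the values $g_{S_p}(A)$ are independent, with mean zero and variance $s/m$. Hence $\bar E=c+Ps\operatorname{tr}K/m$.

It follows that

$$(\bar E-D)-\gamma(\bar E-E_{\min})\ge Ps-\gamma\beta-O(1/m). \tag{6}$$

It remains to make the weights equal. Keep each edge independently with probability $C_{ij}/C_{\max}$ and give it weight $C_{\max}=O(m^{-2})$. By Hoeffding's inequality and a union bound over the $2^n$ sets, some outcome changes every $F(S)$ by $O(n^{3/2}m^{-2})=O(m^{-1/2})$. By (1) and (3), the numbers $\bar E$, $E_{\min}$ and $D$ then change by $O(m^{-1/2})$. For large $m$ the left side of (6) is therefore still positive, and we rescale the weights to 1. ∎

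## 3 General selfish potentials

### 3.1 The choice of scale

Theorem 1 has no analogue for label-dependent coefficients. Split $\mathcal V$ into equal halves $\mathcal V_+$ and $\mathcal V_-$, let $\Delta(S)=|S\cap\mathcal V_+|-|S\cap\mathcal V_-|$, and put

$$F_1=-\Delta^2,\qquad F_p=(P-1)\Delta^2\quad(p\ge2).$$

For any labeling the $P$ values of $\Delta$ sum to zero. The Cauchy–Schwarz inequality gives $E\ge0$, and constant labelings show that $E_{\min}=0$. A variance computation gives $\bar E=n(P-1)(P-2)/P$.

Now let $S_1$ be $\mathcal V_+$ or $\mathcal V_-$, let $S_2$ be $\mathcal V$ or $\emptyset$, each with probability $1/2$, and leave the other sets empty. By (3), $D\le-n^2/4$.¹ So for fixed $P\ge3$ the ratio $(\bar E-D)/(\bar E-E_{\min})$ can be $\Omega(n)$. For $P=2$ the energy is identically zero, so even the range does not control the gap.

¹ For $n=2$ the graph is a single edge, on which the standard LP is exact, while $D\le-1<E_{\min}$. Thus the equality of the GPLD and LP bounds stated in [17, Theorem 1] can fail when an edge has coefficients of both signs. We do not use that equality.

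### 3.2 The gap is controlled by the range

A third label removes this last obstruction. We say that $E(t)=\sum_pF_p(t^{-1}(p))$ is *selfish of order* $d\ge1$ if each $F_p(S)$ is a polynomial of degree at most $d$ in the indicator vector of $S$. Energies (1) have order 2.

**Theorem 3** *For every selfish energy of order $d$ with $P\ge3$,*

$$E_{\min}-D\le\Big(\rho+(1+2\rho)\min\{P-1,\ \pi^2d^2\}\Big)R,$$

*where $\rho=1$ for $d\le2$ and $\rho=89$ in general. In particular, $E_{\min}-D\le120R$ for all energies* (1).

We use the theorem of Kalton and Roberts [12]. *If $f(\emptyset)=0$ and $|f(A)+f(B)-f(A\cup B)|\le\delta$ for all disjoint $A,B\subseteq\mathcal V$, then some additive set function $\ell$ satisfies $|f-\ell|\le44.5\,\delta$.* The recent bound of Ho and Kania [9] replaces $44.5$ by $19$, and hence $89$ by $38$.

We also need two lemmas. The first is a form of the known bound on fractional block sensitivity in terms of degree. Its proof is that of [3] (see [2] for real-valued functions), and we include it to fix the constant.

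**Lemma 2** *Let $h$ be a set function of degree at most $d$ with $h(\emptyset)=0$ and $0\le h\le H$. If a random set $U$ contains each node with probability at most $u$, then $\mathbb E\,h(U)\le\frac{\pi^2}4d^2uH$.*

*Proof.* By continuity we may assume that $u>0$ and that $U$ is uniform on a list $U_1,\dots,U_r$. Each node lies in at most $ur$ of these sets. Let $m=\lceil\frac\pi2\sqrt{ur}\rceil$, let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, and put

$$q(z)=\tfrac12-\tfrac12\,\mathcal T_m\big(1-z(1-\cos(\pi/m))\big).$$

Then $q(0)=0$ and $q(1)=1$. Since $ur(1-\cos(\pi/m))\le2$, also $0\le q\le1$ on $[0,ur]$.

Let $w_1,\dots,w_r$ be independent bits with mean $\tau$. Evaluate the multilinear extension of $h$ at the point with coordinates $q\big(\sum_{l:\,j\in U_l}w_l\big)$, and let $\psi(\tau)$ be the expected value. Then $\psi$ is a polynomial of degree at most $md$, it maps $[0,1]$ into $[0,H]$, and $\psi'(0)=\sum_lh(U_l)$. Markov's inequality for derivatives of polynomials gives $\psi'(0)\le m^2d^2H$. So $\mathbb E\,h(U)\le m^2d^2H/r$. Repeating the list lets $r\to\infty$, and then $m^2/r\to\pi^2u/4$. ∎

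The second lemma uses the usual scheme of sampling and resolving contention [6, 7]. Passing to extremal subsets takes the place of monotonicity.

**Lemma 3** *Let $G_1,\dots,G_{P-1}$ be set functions of degree at most $d$ such that $\sum_p|G_p(A_p)|\le B$ for all pairwise disjoint sets $A_p$. If random sets $S_p$ satisfy $\sum_p\Pr[j\in S_p]\le1$ for all $j$, then*

$$\sum_p\mathbb E\,|G_p(S_p)|\le\min\{P-1,\ \pi^2d^2\}\,B .$$

*Proof.* The bound $(P-1)B$ follows from $|G_p|\le B$. For the other bound, sample the sets $S_p$ independently. Let $T_p$ maximize $|G_p|$ over the subsets of $S_p$, with ties broken by a fixed rule. Write $G_p(T_p)=\sigma_pH_p$ with $\sigma_p=\pm1$ and $H_p\ge|G_p(S_p)|$.

Activate each label independently with probability $\varepsilon=2/(\pi^2d^2)$, and order the labels uniformly at random. Give each node $j$ to the first active label $p$ with $j\in T_p$, if there is one. The sets received by the labels are disjoint.

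Condition on $S_p$ and on $p$ being active. Label $p$ receives $T_p\setminus U$, where $U\subseteq T_p$ contains a given node $j$ with probability at most $\sum_{p'\ne p}\frac\varepsilon2\Pr[j\in T_{p'}]\le\frac\varepsilon2$. By the choice of $T_p$, the function

$$h(U)=H_p-\sigma_pG_p(T_p\setminus U)$$

takes values in $[0,2H_p]$. It has degree at most $d$ and vanishes at $\emptyset$. Lemma 2 gives $\mathbb E\,h(U)\le H_p/2$, so $\mathbb E\,|G_p(T_p\setminus U)|\ge H_p/2$. Removing the conditioning and summing over $p$, we get $B\ge\frac\varepsilon2\sum_p\mathbb E\,H_p$. ∎

*Proof of Theorem 3.* Adding constants to the $F_p$ shifts $E$ and $D$ equally, so assume $F_p(\emptyset)=0$. We treat label $P$ as background. Put

$$E_0=F_P(\mathcal V),\qquad f(W)=E_0-F_P(\mathcal V\setminus W).$$

Here $E_0$ is the energy of the constant labeling $P$. If labels $1,\dots,P-1$ occupy disjoint sets $A_p$ with union $W$, the energy is

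$$E=E_0+\sum_{p<P}F_p(A_p)-f(W). \tag{7}$$

We first show that $f$ is nearly additive. For disjoint $A,A'$ let $E(A,A')$ be the energy with label 1 on $A$, label 2 on $A'$ and label $P$ elsewhere. This is where $P\ge3$ is used. By (7),

$$f(A)+f(A')-f(A\cup A')=E(A,A')-E(A,\emptyset)-E(\emptyset,A')+E(\emptyset,\emptyset)\in[-2R,2R].$$

Hence there is an additive $\ell$ with $|f-\ell|\le\rho R$. For general $d$ this is the Kalton–Roberts theorem. For $d\le2$ take

$$\ell(W)=\tfrac12\big(f(W)-f(\mathcal V\setminus W)+f(\mathcal V)\big).$$

The quadratic terms cancel and $\ell(\emptyset)=0$, so $\ell$ is additive. Moreover, $f(W)-\ell(W)=\frac12\big(f(W)+f(\mathcal V\setminus W)-f(\mathcal V)\big)$ lies in $[-R,R]$.

Put $G_p=F_p-\ell$ for $p<P$. By (7), for disjoint sets the sum

$$\sum_{p<P}G_p(A_p)=E-E_0+(f-\ell)(W)$$

lies in a fixed interval of length $B=(1+2\rho)R$. Apply this twice, first emptying the sets with $G_p(A_p)<0$ and then emptying the other sets instead. Since $G_p(\emptyset)=0$, subtraction gives $\sum_{p<P}|G_p(A_p)|\le B$.

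Finally, let $(S_1,\dots,S_P)$ be a fractional labeling that attains (3). Additivity gives $\sum_{p<P}\mathbb E\,\ell(S_p)=\mathbb E\,\ell(\mathcal V\setminus S_P)$. Therefore

$$D=E_0+\sum_{p<P}\mathbb E\,G_p(S_p)-\mathbb E\,(f-\ell)(\mathcal V\setminus S_P)\ \ge\ E_{\min}-\min\{P-1,\pi^2d^2\}B-\rho R,$$

by Lemma 3. For $d=2$ the constant is at most $1+12\pi^2<120$. ∎

### 3.3 Dependence on the order

**Theorem 4** *For all $P\ge3$ and $d\ge1$ there is a selfish energy of order $d$ with $R>0$ and*

$$E_{\min}-D\ge\Big(\tfrac1{36}\min\{P,d^2\}-1\Big)R .$$

*Hence the supremum of $(E_{\max}-D)/(E_{\max}-E_{\min})$ over non-constant selfish energies of order $d$ is $\Theta(\min\{P,d^2\})$.*

*Proof.* Let $a=\lfloor d/2\rfloor+1$ and $L=\min\{P,a^2\}$, so that $L\ge\frac14\min\{P,d^2\}$. If $L\le9$, any non-constant unary energy will do. Assume $L>9$ and define $\varphi$ on $[0,L]$ by

$$\varphi(L\sin^2\vartheta)=\left(\frac{\sin a\vartheta}{a\sin\vartheta}\right)^4 .$$

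This is the Jackson kernel. It is a non-negative polynomial of degree $2(a-1)\le d$ with $\varphi(0)=1$. For $0<z\le L$ it satisfies $\varphi(z)\le L^2/(a^4z^2)\le1/z^2$.

The nodes are the two-element subsets of $\{1,\dots,L\}$. For $p\le L$ let $\mathcal V_p$ be the set of nodes containing $p$, and put $F_p(S)=-\varphi(|\mathcal V_p\setminus S|)$. For $p>L$ put $F_p=0$. Let $S_p$ be $\mathcal V_p$ or $\emptyset$ with equal probabilities for $p\le L$, and leave the other sets empty. By (3), $D\le-L/2$.

Given a labeling, let $z_p$ count the nodes of $\mathcal V_p$ whose label is not $p$. Every node $\{p,q\}$ is counted in $z_p$ or in $z_q$. So any $r$ of the numbers $z_1,\dots,z_L$ sum to at least $\binom r2$, and the $r$-th smallest is at least $\lceil(r-1)/2\rceil$. Thus

$$0\ge E\ge-1-2\sum_{z\ge1}z^{-2}>-\tfrac92 .$$

It follows that $R\le\frac92$ and $E_{\min}-D\ge\frac92(L/9-1)\ge(L/9-1)R$. The gap is positive, so $R>0$ by Theorem 3. The last assertion follows by combining this example with Theorem 3. ∎

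## 4 Comparisons and discussion

**Comparison with the LP-relaxation.** Fix $P\ge3$. Take the complete graph with $\theta=0$ and independent uniform Potts weights $C_{ij}=\pm1$. By Hoeffding's inequality, with high probability $|E(t)|=O(n^{3/2})$ for all $t$. Now let every node have weight $1/2$ on labels 1 and 2. Let the two ends of an attractive edge always agree, and those of a repulsive edge always disagree. This point is feasible both for the standard LP and for GPLD with QPBO, and its value is $-(1/4+o(1))n^2$. Both relaxations therefore have gap $\Omega(\sqrt n)R$. By Theorem 3, all but $120R$ of the GPLD gap is due to relaxing the binary subproblems.

**Comparison with the semidefinite relaxation.** For binary bilinear energies, Grothendieck's inequality bounds the gap of the semidefinite relaxation by a constant times the range (see [5]). One might hope to derive Theorem 3 in the same way, but with many labels that relaxation is too weak.

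The standard relaxation [16] gives each node $j$ pairwise orthogonal vectors $v_{j1},\dots,v_{jP}$ that sum to a common unit vector $v_0$. Inner products across edges must be non-negative. It replaces $[t_j=p]$ by $\langle v_{jp},v_0\rangle$ and $[t_i=t_j=p]$ by $\langle v_{ip},v_{jp}\rangle$.

The following example is in the spirit of the Bell inequalities of [10]. The nodes are the vectors $x\in\{\pm1\}^P$ and the pairs $(l,p)\in\{1,\dots,P\}^2$. Put $b_{lp}=2[t_{(l,p)}=p]-1$ and

$$E(t)=-2^{-P}\sum_{x,l,p}x_l\,b_{lp}\,[t_x=p].$$

This energy has the form (1). The usual bound on a maximum of subgaussian variables gives

$$|E(t)|\le\mathbb E_x\max_p\Big|\sum_lx_lb_{lp}\Big|\le\sqrt{2P\ln 2P}.$$

Take orthonormal vectors $v_0$ and $e_{lp}$, and set

$$v_{xp}=\frac1P\Big(v_0+\sum_lx_l\Big(e_{lp}-\frac1P\sum_qe_{lq}\Big)\Big).$$

Give node $(l,p)$ the vector $(v_0+e_{lp})/2$ for label $p$, the vector $(v_0-e_{lp})/2$ for one other label, and zero for the rest. We have $\sum_pv_{xp}=v_0$, $\langle v_{xp},v_{xq}\rangle=[p=q]/P$ and $\langle v_{xq},v_0\pm e_{lp}\rangle\ge0$, so the solution is feasible. Its value is

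$$-2^{-P}\sum_{x,l,p}x_l\langle v_{xp},e_{lp}\rangle=-(P-1).$$

The semidefinite gap is thus $\Omega(\sqrt{P/\log P})\,R$, while the gap of $D$ stays below $120R$.

**Conclusion.** Splitting a Potts energy by labels costs a worst-case factor of exactly $P-1$ in the advantage over a random labeling. Splitting any pairwise selfish energy with at least three labels costs at most a constant times its range. These results measure what tighter binary solvers can achieve within GPLD, but they do not make the subproblems tractable. The constant 120 is not optimized, and its best value remains open. It would also be interesting to find the analogue of the factor $P-1$ when each subproblem holds several labels, or when the one-versus-all subproblems exchange pairwise messages as in [11].
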